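# A strong approximation of β-Plancherel Young diagrams by the Airy point process

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a partition of $n$ be drawn with probability proportional to the $\beta$-th power of its number of standard Young tableaux. For $\beta=2$ and $\beta=1$ its first row is distributed like the length of longest increasing subsequences of a random permutation and of a random involution. We prove, for each fixed $\beta>0$, that the diagram can be coupled with the $\mathrm{Airy}_\beta$ point process so that, after an explicit change of variables, all rows match the Airy points up to $\log^C n$ boxes. The exceptional probability is smaller than any power of $1/n$. The Tracy–Widom limit follows with Kolmogorov distance $O(n^{-1/6}\log^C n)$, which is optimal up to the logarithm. The same approximation holds at $\beta=\infty$: the zeros of the Airy function determine every row of a diagram of maximal degree up to $\log^C n$ boxes.

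*Keywords:* longest increasing subsequences, Young diagrams, $\beta$-ensembles, strong approximation.

## 1. Introduction

Let $d_\lambda$ be the number of standard Young tableaux of shape $\lambda\vdash n$. By the Robinson–Schensted correspondence, the sums

$$S_l^{(\beta)}(n)=\sum_{\lambda\vdash n:\ \lambda_1\le l}d_\lambda^\beta$$

count the permutations ($\beta=2$) and the involutions ($\beta=1$) of $n$ letters that have no increasing subsequence longer than $l$. Regev [19] found their asymptotics for fixed $l$ and all $\beta>0$. Bornemann [5] rederived the case $\beta=2$ from a Stirling-type formula, which he used to study how accurate the random matrix limit is when $l$ is near $2\sqrt n$. We take up this question of accuracy for all $\beta$ and for all rows at once. That is, we study the *$\beta$-Plancherel measure*

$$\mathbb P(\lambda)=d_\lambda^\beta/S_n^{(\beta)}(n)\qquad(\lambda\vdash n).\tag{1.1}$$

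**The random matrix limit.** For $\beta=2$, Baik, Deift and Johansson [3] proved that $(\lambda_1-2\sqrt n)/n^{1/6}$ tends to the GUE Tracy–Widom law. Any fixed number of rows was treated in [8, 14, 16]. Baik and Rains [4] introduced (1.1), settled the first two rows for $\beta=1$, and conjectured that for general $\beta$ the rows behave like a Coulomb gas at inverse temperature $\beta$. At the edge, that gas is described by the $\mathrm{Airy}_\beta$ point process $a_1>a_2>\cdots$ of Ramírez, Rider and Virág [18]. Here the $-a_i$ are the Dirichlet eigenvalues of $-\partial_x^2+x+2\beta^{-1/2}B'(x)$ on the half line, with $B'$ a white noise. We write $F_\beta$ for the distribution function of $a_1$.

The closest result for general $\beta$ is that of Guionnet and Huang [12]. For $\beta\ge1$ they prove edge universality of the discrete ensembles of [7], with an error given by a small unspecified power, and they apply it to the Jack deformation of the Plancherel measure. Their proof rests on Nekrasov's equations, which are not available for (1.1) with general $\beta$.

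**A strong approximation.** Put $L=\sqrt n$. The limit shape assigns to the points $\lambda_i-i$ the density $\rho(x)=\pi^{-1}\arccos(x/2L)$ on $[-2L,2L]$, continued by $1$ to the left and by $0$ to the right. Define an increasing function $T=T_n$ on $\mathbb R$ by

$$\int_{T(y)}^{2L}\rho(x)\,dx=\frac{2}{3\pi}|y|^{3/2}\quad(y<0),\qquad \int_{2L}^{T(y)}\operatorname{arcosh}\frac{x}{2L}\,dx=\frac23y^{3/2}\quad(y\ge0).\tag{1.2}$$

Near the edge this is Olver's change of variables for Bessel functions [17]. For small $|y|/n^{1/3}$,

$$T_n(y)=2\sqrt n+y\,n^{1/6}+\frac{y^2}{60}\,n^{-1/6}+O(|y|^3n^{-1/2}).\tag{1.3}$$

The quadratic term matches the summand $-t^2F_2'(t)/60$ of the first finite size correction in [5].

**Theorem 1.1.** *Fix $0<\beta<\infty$. There are a constant $C$ and, for each $n$, a coupling of (1.1) with the $\mathrm{Airy}_\beta$ point process such that, for every $M>0$,*

$$\mathbb P\Big(\max_{1\le i\le n}\big|\lambda_i-i-T_n(a_i)\big|>\log^Cn\Big)=O(n^{-M}).$$

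The natural spacing of the rows near the index $i$ is $n^{1/6}i^{-1/3}$. So the error is far below that spacing for the first $\sqrt n/\log^{C'}n$ rows. Since rows are integers, no coupling has error $o(1)$. We know of no earlier result of this kind, even for $\beta=2$.

**The rate of convergence.** The first row gives the following.

**Corollary 1.2.** *Fix $0<\beta<\infty$. Uniformly in $l$,*

$$\frac{S_l^{(\beta)}(n)}{S_n^{(\beta)}(n)}=F_\beta\Big(\frac{l-2\sqrt n}{n^{1/6}}\Big)+O(n^{-1/6}\log^Cn).$$

*For large $n$, the Kolmogorov distance of $(\lambda_1-2\sqrt n)/n^{1/6}$ from $F_\beta$ lies between $cn^{-1/6}$ and $n^{-1/6}\log^Cn$. Moreover,*

$$\mathbb E\lambda_1=2\sqrt n+n^{1/6}\,\mathbb Ea_1+O(\log^Cn),\qquad \operatorname{Var}\lambda_1=n^{1/3}\operatorname{Var}a_1+O(n^{1/6}\log^Cn).$$

For $\beta=2$, an error of comparable size comes from classical de-Poissonization; see the discussion in [6]. In that case the smaller error $O(n^{-1/3})$ at integer $l$ was conjectured in [5] and derived in [6] under a hypothesis on complex zeros. We do not address that refinement.

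**Diagrams of maximal degree.** The case $\beta=\infty$ concerns the largest irreducible representations of the symmetric group. Vershik and Kerov [22] found their limit shape, and Aggarwal and Elboim [1] proved that $n^{-1/2}\log(\max d_\lambda/\sqrt{n!})$ converges. For a fixed number of rows, Askey and Regev [2] described the maximizers by zeros of Hermite polynomials.

**Theorem 1.3.** *Let $a_1>a_2>\cdots$ be the zeros of the Airy function. There is a constant $C$ such that, for large $n$, each $\lambda\vdash n$ that maximizes $d_\lambda$ satisfies*

$$\max_{1\le i\le n}\big|\lambda_i-i-T_n(a_i)\big|\le\log^Cn.$$

*In particular, $\lambda_1=2\sqrt n-2.33810\cdots\, n^{1/6}+O(\log^Cn)$.*

**Method of proof.** Sect. 2 locates the rows up to a few spacings by a maximum principle. The argument is in the spirit of the theory of Fekete points; see [20] for a related idea for Coulomb gases. In Sect. 4 we blur the first rows by Gaussian noise of polylogarithmic size. The logarithmic gradient of the blurred density is then, up to small errors, a sum of antisymmetric Coulomb forces whose distances are wrong by a polylogarithmic number of boxes. Antisymmetry prevents these wrong distances from accumulating.

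Sect. 3 shows that any two laws with this property are close, by driving their Langevin diffusions with the same noise. For Dyson's Brownian motion this coupling goes back to [10], and its analysis by characteristics and a maximum principle is due to Bourgade [9]. We adapt his scheme to the inexact forces, including the frequent close encounters at small $\beta$. The theorems are proved in Sects. 5 and 6. We make no attempt to optimize $C$.

## 2. Rigidity and its Implications

Throughout, $L$ is sufficiently large and $\Delta=\lceil\log^5L\rceil$. Constants $c,C>0$ may depend on $\beta$. We write $A\preceq B$ for $|A|\le\Delta^CB$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(L^{-M})$ for every $M$. The integer $K$ always satisfies

$$L\preceq K,\qquad K\le L\Delta^{-60}.$$

Nothing changes if $\Delta$ and $K$ are computed from a number in $[L/2,L]$ instead of $L$. Divided differences are written $f[x,y]$ and $f[x,y,z]$. We put

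$$\rho_0(t)=\sqrt{|t|}/\pi\quad(t\le0),\qquad \gamma_i=-(3\pi i/2)^{2/3},$$

so that $\rho_0$ gives mass one to each $[\gamma_i,\gamma_{i-1}]$.

### 2.1. Two log-gases

We treat two random sequences $x_1>x_2>\cdots$ in parallel.

**(P)** Here $L=\sqrt n$ and $x_i=\lambda_i-i+\frac12$, with $\rho$ as above. Let $\zeta$ be the odd function that vanishes on $[-2L,2L]$ and has $\zeta'(x)=-\operatorname{arcosh}(x/2L)$ for $x>2L$. For a partition of any size and all large $N$, the Frobenius formula gives

$$\operatorname{wt}(\lambda):=\frac{L^{|\lambda|}d_\lambda}{|\lambda|!}=L^{|\lambda|}\,\frac{\prod_{i<j\le N}(x_i-x_j)}{\prod_{i\le N}\Gamma(x_i+N+\frac12)}.\tag{2.1}$$

**(G)** Here $L$ is an integer and $x_1>\dots>x_L$ is the Gaussian $\beta$-ensemble, with density proportional to $\prod_{i<j}(x_i-x_j)^\beta\prod_ie^{-\beta x_i^2/4L}$. We put $\rho(x)=\sqrt{(4L^2-x^2)_+}/2\pi L$, $\zeta(2L)=0$, and $\zeta'(x)=-\sqrt{x^2-4L^2}/2L$ for $x>2L$.

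In both cases, given the $x_j$ with $j>K$, the first $K$ particles have the weight

$$\Big(\prod_{i<j\le K}(x_i-x_j)\prod_{i\le K}e^{W(x_i)}\Big)^\beta\qquad(x_1>\dots>x_K>x_{K+1}).\tag{2.2}$$

In case (P) they lie in $\mathbb Z+\frac12$ and have a prescribed sum. The function $W$ is concave, and in the two cases

$$W'(x)=\log L+\lim_{N\to\infty}\Big(\sum_{K<j\le N}\frac1{x-x_j}-\log N\Big),\qquad W'(x)=\sum_{j>K}\frac1{x-x_j}-\frac{x}{2L}.\tag{2.3}$$

If the sums are replaced by integrals against $\rho$, taken over $[-N,2L]$ in case (P), the result is $\zeta'(x)$ for $x>2L$.

In case (G) we define $T$ near the edge as in (1.2), with $-\zeta'$ as the second integrand. In either case, $\pi\rho$ and $-\zeta'$ have the form $|\xi|^{1/2}\alpha(\xi)$ on the two sides of $\xi=x/L-2=0$, with the same analytic $\alpha$ and $\alpha(0)=1$. Hence

$$T(y)=L\,\vartheta(L^{-2/3}y),\qquad \vartheta\text{ analytic near }0,\quad\vartheta(0)=2,\quad\vartheta'(0)=1.\tag{2.4}$$

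### 2.2. Rigidity by a maximum principle

We call a configuration *rigid* if

$$\Big|\#\{j:x_j>t\}-\int_t^\infty\rho\Big|\le\Delta\quad(t\in\mathbb R),\qquad|T^{-1}(x_i)-\gamma_i|\le\tfrac12\Delta i^{-1/3}\quad(i\le L/\Delta).$$

**Theorem 2.1.** *The gases (P) and (G) are rigid w.o.p. Every diagram of maximal degree is rigid.*

*Proof.* For (G) this follows from the theorem of Bourgade, Mody and Pain [11]: w.o.p. each $x_i$ is within $L^{1/3}\min(i,L+1-i)^{-1/3}\log^2L$ of the $i$-th quantile of $\rho$. We turn to partitions.

*Step 1: a deterministic bound.* Let $|\lambda|\le10n$. Call the unoccupied sites of $\mathbb Z+\frac12$ holes. Let $\chi$ be the indicator of the union of the unit cells centered at the particles, and put

$$\nu=\chi-\rho,\qquad \mathcal L(z)=\int\log(z-t)\,\nu(t)\,dt,\qquad u=\operatorname{Re}\mathcal L.$$

Then $|\nu|\le1$, $\int\nu=0$, and $\nu$ is supported in $[-10n,10n]$. So $u$ is continuous on the Riemann sphere, vanishes at $\infty$, and varies by $O(\log n)$ on real intervals of length one.

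By (2.1), moving a particle from $x$ to a hole $y$ multiplies the weight by $\Psi(y)/(|y-x|\Psi(x))$, where

$$\Psi(y)=L^y\prod_{j\le N,\ x_j\ne y}|y-x_j|\Big/\Gamma(y+N+\tfrac12).$$

For the empty diagram, Stirling's formula gives $\log\Psi(y)=y\log(eL/|y|)+O(1)$. Replacing each $\log|y-t|$ by its cell average costs $O(1)$ in total. Differentiation shows that

$$\zeta(y)=y\log(eL/|y|)+\int\log|y-t|\,(\rho(t)-1_{t<0})\,dt.$$

Thus $\log\Psi=u+\zeta+O(1)$. A move inside $[-11n,11n]$ therefore changes $\log\operatorname{wt}$ by

$$(u+\zeta)(y)-(u+\zeta)(x)+O(\log n).\tag{2.5}$$

Let $G(\lambda)$ be the maximum of $0$ and all these changes.

The function $u$ is subharmonic off the support of $\nu^-$. So its maximum is attained in the cell of a hole $y\le2L+\frac12$, where $\zeta(y)\ge-1$. Likewise its minimum is attained in the cell of a particle $x$ with $\zeta(x)\le1$. Apply (2.5) to the moves $x\to y$, $x_1\to y$ and $x\to y_1$, where $y_1$ is the leftmost hole. This gives

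$$\|u\|_\infty+|\zeta(x_1)|+|\zeta(y_1)|\le C(G+\log n).\tag{2.6}$$

Next, $\operatorname{Im}\mathcal L(t+i0)=\pi\int_t^\infty\nu$. We have $|\mathcal L'(z)|\le C\|u\|_\infty/\operatorname{Im}z$ in the upper half plane, $|\mathcal L'(z)|\le C\log(n/\operatorname{Im}z)$ for $\operatorname{Im}z\le1$, and $\mathcal L=O(1)$ for $\operatorname{Im}z=n^2$. Integration along a vertical line yields

$$\Big|\int_t^\infty\nu\Big|\le C(G+\log n)\log n.\tag{2.7}$$

By (2.6) and (2.7), a partition with $G\le C\log^3n$ is rigid.

*Step 2: adjusting the size.* Let $|\lambda|\le 10n$ and $G(\lambda)\le C\log n$. By (2.6), $\nu$ is supported in $[-3L,3L]$. The number $n-|\lambda|=-\int t\,\nu(t)\,dt$ is the coefficient of $1/z$ in $\mathcal L$. Reading it off from $u$ on $|z|=4L$ shows that it is $O(L\log n)$.

By (2.7), each subinterval of $[-L,L]$ of length $C\log^2n$ contains a particle and a hole. This remains true during $O(\log n)$ moves, and $\|u\|_\infty$ remains $O(\log^2n)$. So $O(\log n)$ moves inside $[-L,L]$ bring the size to $n+O(\log^2n)$, and each changes $\log\operatorname{wt}$ by $O(\log^2n)$. We then reach size $n$ by adding or removing single boxes. Each box changes $\log\operatorname{wt}$ by $O(\log n)$, since $d_\mu\le d_\lambda\le|\lambda|d_\mu$ if $\lambda$ is $\mu$ plus a box.

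We obtain a map $\lambda\mapsto\lambda^*\vdash n$ which is at most $e^{C\log^3n}$-to-one and satisfies $\operatorname{wt}(\lambda^*)\ge e^{-C\log^3n}\operatorname{wt}(\lambda)$.

*Step 3: conclusion.* Let $Q$ be the Boltzmann probability measure on all partitions, proportional to $\operatorname{wt}^\beta$. There are at most $e^{3\sqrt m}$ partitions of $m$, each with $\operatorname{wt}^2\le n^m/m!$, and the empty one has weight $1$. Hence $Q(|\lambda|>10n)\to0$. Each partition arises from at most $Cn^2$ others by one move, so

$$Q(|\lambda|\le10n,\ G>t)\le Cn^2e^{-\beta t}.$$

Step 2 thus applies to a set of $Q$-measure at least $\frac12$, which gives $Q(|\lambda|=n)\ge e^{-C\log^3n}$. Conditioning on $|\lambda|=n$, we get $G\le C\log^3n$ w.o.p.

For the last claim, apply Step 2 to a maximizer of $\operatorname{wt}$ among all partitions, which has size at most $10n$ and $G=0$. It follows that a maximizer of size $n$ has weight at least $e^{-C\log^3n}\max\operatorname{wt}$. So it has $G\le C\log^3n$. ∎

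We record two properties of any $z\in\mathbb R^K$ with $|z_i-\gamma_i|\le2\Delta i^{-1/3}$. First,

$$z_j-z_m\ge c\,(m-j)\,m^{-1/3}\qquad(m-j\ge\Delta^2).\tag{2.8}$$

Second, any $\Delta^2$ consecutive indices below $K$ contain a *cut*, by which we mean an index $p$ with $z_p-z_{p+1}\ge p^{-1/3}$. Otherwise, summing $\gamma_p-\gamma_{p+1}\ge\frac32p^{-1/3}$ over the last half of these indices gives a contradiction. We count $0$ as a cut.

### 2.3. The field of the remote particles

Put $\Lambda=|\gamma_K|+3\Delta K^{-1/3}$ and

$$U(w)=-\sqrt w-\int_{-\Lambda}^0\frac{\rho_0(t)}{w-t}\,dt=-\frac2\pi\sqrt\Lambda+\int_{-\infty}^{-\Lambda}\Big(\frac1{w-t}+\frac1t\Big)\rho_0(t)\,dt.$$

This function is analytic off $(-\infty,-\Lambda]$. A complex $y$ with $|y-\gamma_i|\le2\Delta i^{-1/3}$, $i\le K$, has distance at least $c(K+1-i)K^{-1/3}$ from that half line. Therefore

$$|U'(y)|\le\frac{CK^{2/3}}{K+1-i},\qquad |U(y)|\le CK^{1/3}\log K,\qquad U(y)+\frac2\pi\sqrt\Lambda\preceq i^{1/3}.\tag{2.9}$$

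Let $V$ be obtained from (2.3) by replacing the particles $j>K$ with the density $\rho$ on $(-\infty,T(-\Lambda)]$. For $x>2L$ this means $V(x)=\zeta'(x)-\int_{T(-\Lambda)}^{2L}\rho(t)\,dt/(x-t)$. A substitution and analytic continuation give

$$T'(y)V(T(y))=U(y)-\int_{-\Lambda}^0\kappa(y,t)\rho_0(t)\,dt,\qquad\kappa(y,t)=\frac{T'(y)}{T(y)-T(t)}-\frac1{y-t}.\tag{2.10}$$

By (2.4), $\kappa=O(L^{-2/3})$ and $\partial_t\kappa=O(L^{-4/3})$ for $|y|,|t|\le2\Lambda$.

**Lemma 2.2.** *For a rigid configuration:*

(a) $|W'(z)-V(z)|\le C\Delta/\operatorname{dist}(z,(-\infty,x_{K+1}])$;

(b) $|V(z)|\le\Delta^{-19}$ *and* $|V'(z)|\le C/(K+1-i)$ *for complex $z$ with* $|z-x_i|\le\Delta^9$, $i\le K$;

(c) $\sum_{i\le K}V(x_i)\preceq1$.

*Proof.* The measures that define $W'$ and $V$ are supported in $(-\infty,x_{K+1}]$, and their counting functions differ by $O(\Delta)$. Integration by parts gives (a). The first bound in (b) follows from (2.9) and (2.10), and the second from $\rho\le1$.

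On $(T(-\Lambda),2L)$, the function $V$ is minus the principal value of $\int_{T(-\Lambda)}^{2L}\rho(t)\,dt/(x-t)$. Hence $\int_{T(-\Lambda)}^{2L}V\rho=0$ by antisymmetry. The part of this integral to the left of $T(\gamma_K)$ is $\preceq1$, the singularity of $V$ being logarithmic. The rest differs from the sum in (c) by $O(\Delta)$, since $V$ is monotone and bounded in the range concerned. ∎

## 3. Coupling of Balanced Gases

Numbers $s_{ij}=-s_{ji}$ are called *$H$-separations* for a vector $z$ if $s_{ij}>0$ for $i<j$ and $|s_{ij}-(z_i-z_j)|\le H$. Put

$$h=K^{-1/3}/\Delta.$$

A pair $(z,b)\in\mathbb R^K\times\mathbb R^K$ is *balanced* if there are $h$-separations for $z$ such that, for all $i\le K$,

$$|z_i-\gamma_i|\le\Delta i^{-1/3},\qquad b_i=\sum_{j\ne i}\frac1{s_{ij}}+U(z_i)+r_i,\qquad r_i\preceq\frac{K^{1/3}}{K+1-i}.\tag{3.1}$$

For $\beta<\infty$, a *balanced gas* is a random $X\in\mathbb R^K$ with a smooth positive density $f$ such that:

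- $b=\beta^{-1}\nabla\log f$ grows at most linearly and has Lipschitz constant at most $L^C$ on $[-K,K]^K$;
- $(X,b(X))$ is balanced w.o.p.

For $\beta=\infty$, it is a deterministic $X$ for which $(X,0)$ is balanced.

**Theorem 3.1.** *Two balanced gases $X,Y$ with the same $\beta\in(0,\infty]$, $K$ and $\Delta$ can be coupled so that $\max_i|X_i-Y_i|\preceq K^{-1/3}$ w.o.p. For $\beta=\infty$ the bound is deterministic.*

We break the proof into three lemmas.

### 3.1. The dynamics

Run the two stationary diffusions

$$dX=b^X(X)\,dt+\sqrt{2/\beta}\,dB,\qquad dY=b^Y(Y)\,dt+\sqrt{2/\beta}\,dB\qquad(0\le t\le K)$$

with the same Brownian motion, and put $e=X-Y$. For $\beta=\infty$ the paths are constant, and everything below applies with $b=0$ and $1/\beta=0$.

By reversibility, an increment of $X$ is the mean of a forward and a backward Brownian increment [15]. So, for any fixed $C_0$, w.o.p. all increments of the $X_i$, $Y_i$ and $B_i$ over times at most $\tau$ are bounded by $\Delta\sqrt\tau$, for all $\tau\ge K^{-C_0}$.

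Both pairs are balanced w.o.p. at all times of a grid of mesh $K^{-C_0}$. Take $C_0$ large and keep the separations constant between grid times. The Lipschitz bounds then show that (3.1) holds at all times, with $2\Delta$ and $2h$ in place of $\Delta$ and $h$. We work on this event.

On it, cuts persist. If $p\ge1$ is a cut at time $t_0$, then

$$s_{jm}(t)\ge\tfrac12p^{-1/3}\qquad(j\le p<m,\quad 0\le t-t_0\le\Delta^{-3}p^{-2/3}).\tag{3.2}$$

**Lemma 3.2.** *For either gas, for $j<m$, and on each time interval of length $\tau\ge1/K$,*

$$\int\frac{dt}{s_{jm}}\preceq\frac{\sqrt\tau+\tau m^{1/3}}{m-j}.$$

*Proof.* For $m-j\ge\Delta^2$ this follows from (2.8). For close pairs we first note that

$$\sum_{q:\,|q-i|\ge\Delta^2}\frac1{s_{iq}}+U(X_i)\preceq i^{1/3}.\tag{3.3}$$

Indeed, the terms with $q\le2i+\Delta^2$ are controlled by (2.8). The other terms differ from $1/|\gamma_q|$ by $\preceq i^{2/3}q^{-4/3}$, and $\sum_{q\le K}1/|\gamma_q|=\frac2\pi\sqrt\Lambda+O(1)$. Now use (2.9).

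Let $m-j<\Delta^2$. By subdivision we may assume $\tau\le\Delta^{-3}m^{-2/3}$. Let $p<j$ be the last cut before $j$ at the initial time. Sum (3.1) over $p<i\le j$. The internal forces cancel, and those exerted by indices larger than $j$ are positive. So (3.2) and (3.3) give

$$\sum_{p<i\le j}b_i\ge\frac1{s_{jm}}-\Delta^Cm^{1/3}.$$

Finally, $\int b_i\,dt\preceq\sqrt\tau$ by the bounds on the increments of $X_i$ and $B_i$. ∎

### 3.2. Mesoscopic averages

Let $R\ge\Delta^3$ be a power of $\Delta$, to be chosen later. For deterministic $t_0$ and $D\le4\Delta$, let $\Omega(t_0,D)$ be the event that $\max_i|e_i(t)|\le D$ for $t_0\le t\le K$. Put

$$m^X(w)=\sum_{j\le K}\frac1{w-X_j},\qquad g=m^X-m^Y.$$

We write $w=k^2$, where $k$ has real part $u>0$ and imaginary part $v$.

**Lemma 3.3.** *On $\Omega(t_0,D)$, outside an event whose probability is smaller than any power of $1/L$ uniformly in $t_0$ and $D$,*

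$$|g(k^2)|\le\Delta^{C}\,\frac{h+D/R}{u}$$

*at all times in $[t_0+2K^{1/3},K]$ and for all $k$ with $u|k|^2\ge R$ and $u,|v|\le K^{1/3}$. The exponent $C$ does not depend on $R$.*

*Proof.* We allow $u\le2K^{1/3}$ and put $\eta=u|k|$ and $\delta_j=|w-\gamma_j|$. For $t\le0$, the factorization $w-t=(k+\sqrt t)(k-\sqrt t)$ shows that $|w-t|\ge u(|k|^2+|t|)^{1/2}$. Consider separately $|\gamma_j|\ge|k|^2/2$ and $|\gamma_j|<|k|^2/2$. In both cases $\delta_j\ge cR^{2/3}j^{-1/3}$. Hence $|w-x|\asymp\delta_j$ whenever $|x-\gamma_j|\le C\Delta j^{-1/3}$. Since $\int\rho_0(t)|w-t|^{-2}dt=1/(2u)$, we have

$$\delta_j\ge\max(\eta,\,uj^{1/3}),\qquad\sum_j\delta_j^{-2}\le\frac Cu,\qquad\delta_j\ge cK^{2/3}\quad(j\ge K/2).\tag{3.4}$$

It follows that $g^{(q)}=O(D/(u\eta^q))$ for $q\le2$. Comparing sums with integrals, we also find that $m^X+U+k$ is $O(\Delta/\eta)$ and that its $w$-derivative is $O(\Delta/\eta^2)$.

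Let $\psi(x)=(w-x)^{-2}$ and $m=m^X$. We use the identities

$$\sum_{i<j}\psi[X_i,X_j]=-\tfrac12(m^2+m')',\qquad\sum_jU(X_j)\psi(X_j)=-(Um)'+\sum_jU[w,w,X_j].$$

By Itô's formula, (3.1) and the antisymmetry of the separations, the drift of $m$ is

$$-\big(\tfrac12m^2+Um\big)'+\big(\tfrac1\beta-\tfrac12\big)m''+\sum_jU[w,w,X_j]+\mathcal E^X,$$

where

$$|\mathcal E^X|\le Ch\sum_{i\ne j}\frac1{\delta_i^2\delta_j|s_{ij}|}+C\sum_j\frac{|r_j|}{\delta_j^2}.\tag{3.5}$$

The integral formula for $U$ gives $|\partial_xU[w,w,x]|\le CK^{-4/3}|U'(x)|$. By (2.9) and $|e_j|\le4\Delta j^{-1/3}$, the sums of $U[w,w,\cdot]$ for $X$ and $Y$ differ by $\preceq1/K$. Subtracting the two equations, we obtain

$$dg=\big((kg)'+\mathcal E\big)dt+\sqrt{2/\beta}\sum_j\big(\psi(X_j)-\psi(Y_j)\big)dB_j,\qquad\mathcal E\preceq\frac D{u\eta^2}+\frac1K+|\mathcal E^X|+|\mathcal E^Y|.$$

Since $k\,\partial_w=\frac12\partial_k$, the transport term drops out of the equation for $kg$ along the characteristic $k(t)=k_1+(t_1-t)/2$. We follow it for $t_1-2K^{1/3}\le t\le t_1$. At its start $u\ge K^{1/3}$, so $|kg|\le C\Delta/u\preceq h$.

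Cut the characteristic into $O(\log K)$ pieces on which $u$ changes by a factor of at most two. On each piece, $|k|$ and the $\delta_j$ change by bounded factors, and the duration is $O(u)$. There are four contributions.

- The term $D/(u\eta^2)$ integrates to $O(D/\eta^2)$, and $\eta^2\ge Ru$.
- The martingale has quadratic variation at most $CuD^2\sum_j\delta_j^{-6}\le CD^2/\eta^4$. So w.o.p. it contributes $\preceq D/(Ru)$.
- The term $1/K$ and the second sum in (3.5) integrate to $\preceq u/K+K^{-2/3}\preceq h/u$.
- By Lemma 3.2, the first sum in (3.5) integrates to

$$\preceq h\sum_i\frac1{\delta_i^2}\sum_{j\ne i}\frac{\sqrt u+uj^{1/3}+u|i-j|^{1/3}}{\delta_j\,|i-j|}\le h\sum_i\frac1{\delta_i^2}\sum_{j\ne i}\Big(\frac2{|i-j|}+\frac1{j^{1/3}|i-j|^{2/3}}\Big)\preceq\frac hu.$$

In the last estimate we used (3.4) and $\eta\ge\sqrt u$. Thus each piece changes $kg$ by $\preceq(h+D/R)|k|/u$. The ratio $|k|/u$ is largest at the endpoint $k_1$, and it is at least one. This proves the bound for fixed $(t_1,k_1)$. A grid of polynomial size and the bounds on increments make it simultaneous. ∎

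### 3.3. A maximum principle

**Lemma 3.4.** *There are constants $C_2,C_3$ such that, for $\Delta^{C_3}h\le D\le4\Delta$, the event $\Omega(t_0,D)$ implies $\Omega(t_0+3K^{1/3},(1-\Delta^{-C_2})D)$, outside an exceptional event as in Lemma 3.3.*

*Proof.* By symmetry it suffices to bound $e_i(t_1)$ from above, for $t_1\ge t_0+3K^{1/3}$. For $i>K/10$ we have $e_i\preceq h$ by (3.1). So let $i\le K/10$.

Put $\tau=\Delta^{-C_1}i^{-2/3}$ and consider times in $[t_1-\tau,t_1]$. Let $I=(p,p']$ be the interval between consecutive cuts of $X(t_1-\tau)$ that contains $i$, so that $|I|\le\Delta^2$. Put

$$f_j=D-e_j\ge0,\qquad J_{jm}=\frac1{s^X_{jm}s^Y_{jm}}=J_{mj}>0.$$

The noise cancels in $e$. So (3.1) and (2.9) give, for $j\in I$,

$$\dot f_j\ge\sum_{m\ne j}J_{jm}(f_m-f_j+\xi_{jm})-\Delta^Ch,\qquad\xi_{jm}=-\xi_{mj},\quad|\xi_{jm}|\le h':=4h.\tag{3.6}$$

*Step 1: removing the forces inside $I$.* These forces may be very large. Instead of $\min_j f_j$ we therefore follow

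$$\Phi=\min_{\emptyset\ne A\subset I}\Big(\frac1{|A|}\sum_{j\in A}f_j-h'|A|\Big),\qquad \Xi=\Phi+2h'|I|\ge0.$$

Let $A$ be a minimizer. Removing or adding one index shows that

$$f_j\le\Phi+h'(2|A|-1)\quad(j\in A),\qquad f_m\ge\Phi+h'(2|A|+1)\quad(m\in I\setminus A).$$

Average (3.6) over $j\in A$. Pairs inside $A$ cancel, and pairs with $m\in I\setminus A$ contribute nonnegatively. Moreover $f_j+h'\le\Xi$ on $A$. Hence, at almost every time,

$$\dot\Xi\ge S-\alpha\,\Xi-\Delta^Ch,\qquad S=\min_{j\in I}\sum_{m\notin I}J_{jm}f_m,\qquad\alpha=\sum_{j\in I,\,m\notin I}J_{jm}.$$

For $j\in I$ and $m\notin I$, (2.8) and (3.2) give $1/s^X_{jm}\preceq\max(j,m)^{1/3}/|j-m|$. Lemma 3.2 for $Y$ then yields $\int\alpha\,dt\preceq i^{1/3}\sqrt\tau+i^{2/3}\tau$. We fix $C_1\ge5$ so large that this integral is at most $1$. Since $f_i\ge\Phi$, Gronwall's inequality gives

$$f_i(t_1)\ge\tfrac13\int_{t_1-\tau}^{t_1}S\,dt-\Delta^Ch.\tag{3.7}$$

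*Step 2: a lower bound for $S$.* Let $k_0$ have imaginary part $v=|\gamma_{i+R}|^{1/2}$ and real part $u_0=R/v^2\le v$. Put $w_0=k_0^2$ and $\delta_m=|w_0-\gamma_m|$. Then $\delta_m\ge\operatorname{Im}w_0=2R/v$ for all $m$, and $\delta_m\le CR/v$ for $|m-i|\le R$. It follows that $|s_{jm}|\le C\delta_m$ for $j\in I$. Therefore

$$J_{jm}\ge c\,\omega_m,\qquad\omega_m:=\int_0^1\frac{d\theta}{|w_0-Y_m-\theta e_m|^2}\asymp\delta_m^{-2}.$$

The function $\sum_m\big(\log(w-X_m)-\log(w-Y_m)\big)$ has derivative $g$ and is real at $w=v^2$. Its imaginary part at $w_0$ is $2u_0v\sum_m\omega_me_m$. Integrate the bound of Lemma 3.3 along the path in the $k$-plane that runs vertically from $v$ to height $v$ and then horizontally to $k_0$. This gives

$$\Big|\sum_m\omega_me_m\Big|\le\Delta^C\,\frac{h+D/R}{u_0},$$

with $C$ independent of $R$.

The indices $i+R/2\le m\le i+R$ show that $\sum_{m\notin I}\omega_m\ge c/u_0$, whereas $\sum_{m\in I}\omega_m\le C\Delta^2/(Ru_0)$. We now fix $R$ as a sufficiently large power of $\Delta$. For $D\ge Rh$ we obtain

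$$S\ge c\sum_{m\notin I}\omega_m(D-e_m)\ge cD/u_0\ge cDi^{2/3}/R.$$

By (3.7), $D-e_i(t_1)\ge c\Delta^{-C_1}D/R-\Delta^Ch$, which proves the lemma. ∎

*Proof of Theorem 3.1.* The event $\Omega(0,4\Delta)$ holds w.o.p. After $\preceq1$ applications of Lemma 3.4 we reach $D\le\Delta^{C_3}h$. They use time $\preceq K^{1/3}$, which is less than $K$. The pair $(X(K),Y(K))$ is the required coupling. ∎

## 4. Smooth Gases from Lattice Gases

### 4.1. The change of variables

The following lemma reduces (3.1) to a statement in the original coordinates.

**Lemma 4.1.** *Let $1\le H\preceq1$ and $K\le L(H\Delta^2)^{-3}$. Let $z_i=T(Z_i)$ with $|Z_i-\gamma_i|\le\Delta i^{-1/3}$. Suppose there are $H$-separations for $z$ with*

$$\sum_{j\ne i}\frac1{|s_{ij}|}\preceq1,\qquad b_i-\sum_{j\ne i}\frac1{s_{ij}}-V(z_i)\preceq\frac1{K+1-i}.\tag{4.1}$$

*Then $(Z,\tilde b)$ is balanced whenever $\tilde b_i=T'(Z_i)b_i+O(L^{-2/3})$.*

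*Proof.* The numbers $\tilde s_{ij}=s_{ij}/T[Z_i,Z_j]$ are $h$-separations for $Z$, and

$$\frac{T'(Z_i)}{s_{ij}}=\frac1{\tilde s_{ij}}+\kappa(Z_i,Z_j)\,\frac{z_i-z_j}{s_{ij}}.$$

The last quotient is $1+O(H/|s_{ij}|)$. So the terms containing $\kappa$ sum to $\int_{-\Lambda}^0\kappa(Z_i,t)\rho_0(t)\,dt$, with an error $\preceq L^{-2/3}$. This integral cancels the one in (2.10). ∎

### 4.2. Gaussian smoothing

Let $\beta<\infty$ and $K=\lfloor L\Delta^{-60}\rfloor$. With independent standard normal variables $\xi_0,\dots,\xi_K$, put

$$z_i=x_i+\Delta^5(\xi_i+\xi_0),\qquad Z_i=T^{-1}(z_i)\qquad(i\le K).$$

The common term $\xi_0$ will take care of the constraint $|\lambda|=n$. For this definition only, we alter $\vartheta$ outside a fixed neighborhood of $0$ so that it becomes a smooth increasing diffeomorphism of $\mathbb R$, affine near $\pm\infty$.

**Theorem 4.2.** *In both cases (P) and (G), $Z$ is a balanced gas.*

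*Proof.* The noise has covariance $\Sigma=\Delta^{10}(\mathrm{Id}+\mathbf 1\mathbf 1^T)$. Let $\beta b$ be the logarithmic gradient of the density of $z$. Then

$$\beta b=\Sigma^{-1}\mathbb E[x-z\mid z],\qquad\beta\nabla b=-\Sigma^{-1}+\Sigma^{-1}\operatorname{Cov}(x\mid z)\,\Sigma^{-1},$$

where $x$ stands for its first $K$ coordinates. In case (P) we have $|x_i|\le n$. In case (G) the density of $z$ is log-concave by Prékopa's theorem. In either case $\|\nabla b\|\le L^C$.

The corresponding vector field of $Z$ is $T'(Z_i)b_i+\beta^{-1}(T''/T')(Z_i)$, and it has the required regularity. By Lemma 4.1 it remains to prove (4.1) w.o.p., which we do with $H=\Delta^{15}$.

*Step 1: typical observations.* Let $\mathcal G$ be the event that $x$ is rigid and $\|x-z\|_\infty\le\Delta^6$. It holds w.o.p. By the Cauchy–Schwarz and Markov inequalities, w.o.p. the value of $z$ satisfies

$$\mathbb E\big[(1+\|x-z\|_\infty)1_{\mathcal G^c}\mid z\big]\le L^{-20}.$$

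Fix such a $z$, and write $\mathbb E^*$ for expectation given $z$ and $\mathcal G$. Then $|Z_i-\gamma_i|\le\Delta i^{-1/3}$. The formula $\Sigma^{-1}=\Delta^{-10}(\mathrm{Id}-\mathbf 1\mathbf 1^T/(K+1))$ gives

$$b_i\preceq1,\qquad\sum_{i\le K}b_i\preceq1.\tag{4.2}$$

Split $\{1,\dots,K\}$ into *blocks* at the cuts of $Z$. A block has at most $\Delta^2$ elements. In the coordinates $z$, different blocks are at distance at least $c\Delta^{20}$. We call the block containing $K$ the last one and all other blocks *inner*. For $i$ in an inner block $I$, put

$$\phi_i(x)=\sum_{j\le K,\ j\notin I}\frac1{x_i-x_j}+W'(x_i),\qquad\hat b_i=b_i-\mathbb E^*\phi_i,\qquad\theta_I=\frac1{|I|}\sum_{i\in I}\hat b_i.$$

By (2.8) and Lemma 2.2, $|\phi_i|\le\Delta^{-16}$ on $\mathcal G$. This persists under complex displacements of $x_1,\dots,x_K$ by at most $\Delta^9$.

*Step 2: integration by parts along lattice lines.* Call $A\subset I$ *free* if $z_j-z_i>H$ whenever $i\in A$, $j\in I\setminus A$ and $j<i$. We claim that for distinct inner blocks $I,I'$ and each nonempty free $A\subset I$,

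$$\sum_{i\in A}\hat b_i-|A|\theta_{I'}\ge\sum_{i\in A,\ j\in I\setminus A}\frac1{z_i-z_j+H}-L^{-10}.\tag{4.3}$$

Let $v=|I'|\,1_A-|A|\,1_{I'}$. This integer vector has sum zero, so translation by $v$ preserves $|\lambda|$, and $\Sigma^{-1}v=\Delta^{-10}v$. Decompose the configurations into lines $\{x+tv\}$, with $t\in\mathbb Z$ in case (P) and $t\in\mathbb R$ in case (G). Consider a line that meets $\mathcal G$, and choose its base point $x$ in $\mathcal G$. Given $z$ and this line, $t$ has the weight

$$q(t)\,e^{-(t-t_*)^2/2\sigma^2},\qquad t_*=\frac{v\cdot(z-x)}{|v|^2},\qquad\sigma=\frac{\Delta^5}{|v|}\in[\Delta,\Delta^5].$$

Here $q(t)$ is (2.2) at $x+tv$, taken to be zero if the order of the particles is violated.

The *window* $|t-t_*|\le\Delta^6$ contains all points of $\mathcal G$ on the line. Its points are within $3\Delta^8$ of $z$ in each coordinate. On the window write $q=q_0q_1$, where

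$$q_1(t)=\prod_{i\in A,\ j\in I\setminus A,\ i<j}\big(x_i-x_j+t|I'|\big)_+^\beta.$$

Put $\mu=\beta|I'|\sum(z_i-z_j+H)^{-1}$, the sum being over the same pairs. Then $q_1(t)e^{-\mu t}$ is nondecreasing on the window.

Because $A$ is free, all nonconstant differences occurring in $q_0$ are at least $H/2$. So $q_0$ is log-concave on the window, and it extends analytically to the rectangle $|\operatorname{Re}t-t_*|\le\Delta^6+1$, $|\operatorname{Im}t|\le\Delta$. There

$$|(\log q_0)'|+\mu\le C(\Delta^4\Delta^{-16}+\Delta^6/H)\le\Delta^{-8}.$$

Thus $f(t)=q_0(t)\,e^{\mu t-(t-t_*)^2/2\sigma^2}$ is, up to bounded factors, a Gaussian on the rectangle. Lemma A.1, applied to $f'$, shows that

$$\Big|\sum f'(t)\Big|\le e^{-\Delta}\sum f(t),$$

with sums over the window. In case (G) the sums are integrals, and the estimate is immediate.

The function $\Theta=-f'/f$ is increasing, and its mean under the weight $f$ is at least $-e^{-\Delta}$. The true weight is $f$ times the nondecreasing function $q_1e^{-\mu t}$. By Chebyshev's inequality for monotone functions, the conditional mean of $\Theta$ on the window is also at least $-e^{-\Delta}$.

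As a function of the configuration,

$$\Theta=\Delta^{-10}v\cdot(x-z)-\beta\sum_iv_i\phi_i(x)-\beta|I'|\sum_{i\in A,\ j\in I\setminus A,\ j<i}\frac1{x_i-x_j}-\mu.$$

It is $\preceq1$ on the union of the windows, and this union contains $\mathcal G$. Hence $\mathbb E^*\Theta\ge-L^{-19}$. The first term has $\mathbb E^*$-mean $\beta\,v\cdot b+O(L^{-19})$. On $\mathcal G$, each summand $1/(x_i-x_j)$ is at least $1/(z_i-z_j+H)$. Division by $\beta|I'|$ proves (4.3).

*Step 3: the Lagrange multiplier.* Taking $A=I$ in (4.3), and exchanging $I$ and $I'$, shows that all $\theta_I$ are within $L^{-10}$ of a common value $\theta$.

Sum $\hat b_i$ over all inner blocks. The forces between inner blocks cancel. The forces exerted by the last block are $\preceq1$ in total, and so is $\sum W'(x_i)$ by Lemma 2.2. With (4.2) we obtain $K\theta\preceq1$.

*Step 4: the separations.* In an inner block, (4.3) allows us to apply Lemma A.2 with $c_i=\hat b_i-\theta+L^{-9}$. It gives $H$-separations on $I$ such that $1/s_{ij}\preceq1$ and

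$$\sum_{j\in I\setminus\{i\}}\frac1{s_{ij}}=\hat b_i-\theta+O(L^{-8}).$$

For $i,j$ in different blocks put $1/s_{ij}=\mathbb E^*[1/(x_i-x_j)]$. For $i<j$ in the last block put $s_{ij}=z_i-z_j+H$.

The first bound in (4.1) now follows from (2.8). For $i$ in an inner block, the expression in the second bound equals

$$\theta+\mathbb E^*W'(x_i)-V(z_i)+O(L^{-8}).$$

This is $\preceq1/(K+1-i)$ by Step 3 and Lemma 2.2. For $i$ in the last block we have $K+1-i\le\Delta^2$, and each term of that expression is $\preceq1$. ∎

## 5. The Strong Approximation and the Rate of Convergence

*Proof of Theorem 1.1.* Smoothing changes $T^{-1}(x_i)$ by $\preceq L^{-1/3}$ w.o.p. So Theorems 3.1 and 4.2 give the following. Two gases of either type, with parameters in $[L,2L]$, can be coupled so that w.o.p. their coordinates $T^{-1}(x_i)$, $i\le\lfloor L\Delta^{-60}\rfloor$, differ by $\preceq L^{-1/3}$. Here each gas uses its own map $T$.

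Apply this to (P) and the Gaussian ensemble of size $N_0=\lceil\sqrt n\rceil$. Apply it also to each pair of consecutive sizes $N_m=2^mN_0$. Glue all these couplings on one probability space.

The errors and the failure probabilities are summable in $m$. By the Borel–Cantelli lemma, the $i$-th transformed coordinate of the $m$-th ensemble converges almost surely to a limit $a_i$. By (2.4) and [18, Thm. 1.1], the sequence $(a_i)$ is the $\mathrm{Airy}_\beta$ process. Summing the errors gives, w.o.p.,

$$\max_{i\le K}|T_n^{-1}(x_i)-a_i|\preceq L^{-1/3}.$$

Since $T_n'\asymp L^{1/3}$ in this range, the assertion follows for $i\le K$.

For the remaining rows, compare $(a_i)$ with an ensemble of size $N_m\asymp n^2$. Its rigidity gives $a_i-\gamma_i\preceq i^{-1/3}$ for all $i\le n$, w.o.p. So for $K<i\le n$, both points $x=x_i$ and $x=T_n(a_i)$ satisfy $\int_x^\infty\rho-i\preceq1$. Between them $\rho\ge c(K/L)^{1/3}$. Hence their distance is $\preceq1$. ∎

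*Proof of Corollary 1.2.* The variable $a_1$ is nondegenerate and has moments of all orders [18]. By Theorem 1.1 and (1.3), w.o.p.

$$\lambda_1-2\sqrt n-n^{1/6}a_1\preceq1.$$

As $\lambda_1\le n$, the same bound holds in $L^2$. This gives the statements on mean and variance.

The law of $a_1$ is a weak limit of marginals of log-concave laws. It is therefore log-concave and has a bounded density, which gives the upper bounds on distribution functions. For the lower bound, some interval between consecutive values of $(l-2\sqrt n)/n^{1/6}$ has $F_\beta$-measure at least $cn^{-1/6}$, while the discrete distribution function is constant on it. ∎

## 6. Diagrams of Maximal Degree

We prove Theorem 1.3 by showing that the Airy zeros and the transformed rows are both balanced at $\beta=\infty$.

### 6.1. The Airy zeros

The zeros satisfy $a_i=\gamma_i+O(i^{-1/3})$; see [17]. By the Hadamard product and an integration by parts, the function

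$$\frac{\operatorname{Ai}'(w)}{\operatorname{Ai}(w)}-\sum_{j\le K}\frac1{w-a_j}-U(w)$$

is a constant plus $O(\Delta/\operatorname{dist}(w,(-\infty,a_{K+1}]))$. The constant is zero, because $\operatorname{Ai}'(w)/\operatorname{Ai}(w)+\sqrt w\to0$ as $w\to+\infty$.

Since $\operatorname{Ai}''(a_i)=0$, the regular part of $\operatorname{Ai}'/\operatorname{Ai}$ vanishes at $a_i$. Letting $w\to a_i$ gives (3.1) with $b=0$ and $s_{ij}=a_i-a_j$.

### 6.2. The forces across a cut

Let $\lambda\vdash n$ be a maximizer. It is rigid by Theorem 2.1. Put $K_0=\lfloor L\Delta^{-60}\rfloor$ and $\epsilon_p=(p/L)^{1/3}$. Cuts and blocks now refer to the sequence $T^{-1}(x_i)$, $i\le K_0$. At a cut $p\ge1$,

$$\frac1{2\epsilon_p}\le x_p-x_{p+1}\le\frac{C\Delta}{\epsilon_p},\qquad\sum_{i\le p<j}\frac1{(x_i-x_j)^2}\preceq\epsilon_p^2.\tag{6.1}$$

Indeed, $1/(x_i-x_j)\preceq\epsilon_j/(j-i)$ for these pairs. This follows from the cut and (2.8) if $j\le K_0$, and from $x_i-x_j\ge j-i$ otherwise.

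Regard $\log\operatorname{wt}$ as a function of real $x_1>\dots>x_{K_0}$. Its second derivative in a direction $v$ is $-\sum_{i<j}(v_i-v_j)^2/(x_i-x_j)^2$, where the sum runs over all indices and $v_j=0$ for $j>K_0$. Put

$$\Phi_p=\sum_{i\le p}\partial_i\log\operatorname{wt}(x),\qquad\Phi_0=0.$$

**Lemma 6.1.** *For all cuts $p\le K_0/2$ we have $\Phi_p\preceq\epsilon_p^2$.*

*Proof.* For $K_0/8\le p\le K_0/2$, Lemma 2.2 with $K=p$ gives $\Phi_p\preceq1$, which is the claim in this range.

Let $p_*\le\Delta^2$ be the first positive cut, and put $\theta=\Phi_{p_*}/p_*$ and $\tilde\Phi_p=\Phi_p-\theta p$. For a positive cut $p<K_0/8$ choose a cut $p'\in[2p,2p+\Delta^2]$. The integer vector

$$v=p_*\big(2\cdot1_{[1,p]}-1_{[1,p']}\big)+(p'-2p)\,1_{[1,p_*]}$$

has sum zero. It jumps only at three cuts, by $O(\Delta^2)$. So $x\pm v$ are diagrams of size $n$, and their weights do not exceed that of $x$. Taylor's formula and (6.1) give

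$$2\tilde\Phi_p-\tilde\Phi_{p'}\preceq\epsilon_p^2.$$

Iterate this until, after $m$ steps, a cut $q\in[K_0/8,K_0/2]$ is reached. Then $p\le2^{-m}q\le p+\Delta^2$. The weighted errors $2^{-j}2^{2j/3}$ are summable, and $2^{-m}\Phi_q\preceq p/L\le\epsilon_p^2$. Therefore

$$\Phi_p+\theta\,(2^{-m}q-p)\preceq\epsilon_p^2.$$

For $p=p_*$ the left side is $\theta\,2^{-m}q$, so that $\theta\preceq L^{-2/3}$. Inserting this bound proves the claim for all $p$. ∎

### 6.3. Proof of Theorem 1.3

Let $H$ be a large power of $\Delta$, to be fixed below independently of $K$. Choose a cut $K$ between $\frac12L(H\Delta^2)^{-3}$ and $L(H\Delta^2)^{-3}$. We verify (4.1) for $z=x$ and $b=0$.

Let $I=(p_-,p]$ be a block with $p\le K$, and let $I'$ be the next block. For $i\in I$, let $\phi_i$ be the part of $\partial_i\log\operatorname{wt}$ that does not come from the other particles of $I$. Put

$$c_i=-\phi_i+\Phi_p1_{i=p}-\Phi_{p_-}1_{i=p_-+1},$$

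so that $\sum_{i\in I}c_i=0$.

Let $A$ be a nonempty proper free subset of $I$, and let $v=|I'|1_A-|A|1_{I'}$. Then $x+v$ is a diagram of size $n$. By maximality and concavity, the derivative of $\log\operatorname{wt}$ in the direction $v$ is nonpositive at $x+v$.

By (6.1), the part of this derivative that comes from pairs in different blocks differs from its value at $x$ by $\preceq\epsilon_p^2$. By Lemma 6.1, the total force on $I'$ is $\preceq\epsilon_p^2$ as well. Hence

$$\sum_{i\in A}c_i\ge\sum_{i\in A,\ j\in I\setminus A}\frac1{x_i-x_j+|I'|}-\Delta^C\epsilon_p^2,$$

with $C$ independent of $H$.

The block has diameter $O(\Delta^2/\epsilon_p)$, and $H\le1/\epsilon_p$. So each summand exceeds $1/(x_i-x_j+H)$ by at least $cH\epsilon_p^2/\Delta^4$. If $H$ is large enough, Lemma A.2 applies. It gives $H$-separations on $I$ with $\sum_{j\in I\setminus\{i\}}1/s_{ij}=c_i$ and $1/s_{ij}\preceq1$.

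Between different blocks put $s_{ij}=x_i-x_j$, with the following exception at each cut $0<p<K$:

$$\frac1{s_{p,p+1}}=\frac1{x_p-x_{p+1}}-\Phi_p.$$

By (6.1) and Lemma 6.1 these, too, are $H$-separations once $H$ is large enough. By construction,

$$\sum_{j\ne i}\frac1{s_{ij}}+W'(x_i)=\Phi_K1_{i=K}\qquad(i\le K).$$

Together with Lemma 2.2(a), this is (4.1).

By Lemma 4.1, the vector $(T^{-1}(x_i))_{i\le K}$ is a balanced gas at $\beta=\infty$. Theorem 3.1 and Sect. 6.1 give $T^{-1}(x_i)-a_i\preceq L^{-1/3}$ for $i\le K$. The rows $i>K$ are handled by rigidity, as in Sect. 5. ∎

## A. Appendix: Trapezoidal Sums and Bounded Flows

The first tool is the exponential accuracy of the trapezoidal rule, cf. [21].

**Lemma A.1.** *Let $f$ be analytic on the rectangle $\alpha\le\operatorname{Re}t\le\alpha'$, $|\operatorname{Im}t|\le y$, where $\alpha,\alpha'\in\mathbb Z+\frac12$ and $y\ge1$. Let $M_h$ and $M_v$ bound $|f|$ on its horizontal and vertical sides. Then*

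$$\Big|\sum_{t\in\mathbb Z\cap[\alpha,\alpha']}f(t)-\int_\alpha^{\alpha'}f(t)\,dt\Big|\le C(\alpha'-\alpha)e^{-2\pi y}M_h+CM_v.$$

*Proof.* By the residue theorem, the difference is, up to signs, the sum of the integrals of $f(t)/(e^{\mp2\pi it}-1)$ over the upper and lower halves of the boundary. There the denominator has modulus at least $ce^{2\pi|\operatorname{Im}t|}$. ∎

The second tool is a special case of Hoffman's circulation theorem [13]. That theorem says that a circulation with prescribed lower and upper bounds on the arcs exists if, for every set of vertices, the lower bound on the outflow does not exceed the upper bound on the inflow.

**Lemma A.2.** *Let $I$ be a finite set of integers, and let $z_i,c_i$ $(i\in I)$ be real numbers with $z_i-z_j>-H$ for $i<j$. Suppose that*

$$\sum_{i\in A}c_i\ge\sum_{i\in A,\ j\in I\setminus A}\frac1{z_i-z_j+H}$$

*for every free $A\subset I$ in the sense of Sect. 4.2, including $A=I$. Then there are $H$-separations on $I$ with*

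$$c_i-\sum_{j\in I}c_j\le\sum_{j\ne i}\frac1{s_{ij}}\le c_i,\qquad\frac1{|s_{ij}|}\le\sum_{q\in I}|c_q|.$$

*Proof.* For $i<j$, take an arc $i\to j$ with lower bound $1/(z_i-z_j+H)$ and upper bound $1/(z_i-z_j-H)_+\in(0,\infty]$. Add one more vertex, with an arc to each $i$ that has upper bound $c_i$ and no lower bound.

Hoffman's condition is trivial for sets that contain the new vertex and for sets that are not free. For all other sets it is the hypothesis. Let $1/s_{ij}$ be the resulting flow from $i$ to $j$. These are $H$-separations, and $\sum_j1/s_{ij}\le c_i$.

The left sides of these inequalities sum to zero, which gives the lower bound. Summing them over the indices up to $i$ leaves only positive flows, among them $1/s_{ij}$ for each $j>i$. This gives the last assertion. ∎

## References

1. A. Aggarwal, D. Elboim, On the maximal dimension of an irreducible representation of the symmetric group, arXiv:2605.25995.
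2. R. Askey, A. Regev, Maximal degrees for Young diagrams in a strip, European J. Combin. 5 (1984).
3. J. Baik, P. Deift, K. Johansson, On the distribution of the length of the longest increasing subsequence of random permutations, J. Amer. Math. Soc. 12 (1999).
4. J. Baik, E. M. Rains, The asymptotics of monotone subsequences of involutions, Duke Math. J. 109 (2001).
5. F. Bornemann, A Stirling-type formula for the distribution of the length of longest increasing subsequences, arXiv:2206.09411.
6. F. Bornemann, Asymptotic expansions relating to the distribution of the length of longest increasing subsequences, arXiv:2301.02022.
7. A. Borodin, V. Gorin, A. Guionnet, Gaussian asymptotics of discrete β-ensembles, Publ. Math. IHÉS 125 (2017).
8. A. Borodin, A. Okounkov, G. Olshanski, Asymptotics of Plancherel measures for symmetric groups, J. Amer. Math. Soc. 13 (2000).
9. P. Bourgade, Extreme gaps between eigenvalues of Wigner matrices, J. Eur. Math. Soc. 24 (2022).
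10. P. Bourgade, L. Erdős, H.-T. Yau, J. Yin, Fixed energy universality for generalized Wigner matrices, Comm. Pure Appl. Math. 69 (2016).
11. P. Bourgade, K. Mody, M. Pain, Optimal local law and central limit theorem for β-ensembles, Comm. Math. Phys. 390 (2022).
12. A. Guionnet, J. Huang, Rigidity and edge universality of discrete β-ensembles, Comm. Pure Appl. Math. 72 (2019).
13. A. J. Hoffman, Some recent applications of the theory of linear inequalities to extremal combinatorial analysis, Proc. Sympos. Appl. Math. 10 (1960).
14. K. Johansson, Discrete orthogonal polynomial ensembles and the Plancherel measure, Ann. of Math. 153 (2001).
15. T. Lyons, W. Zheng, A crossing estimate for the canonical process on a Dirichlet space and a tightness result, Astérisque 157–158 (1988).
16. A. Okounkov, Random matrices and random permutations, Internat. Math. Res. Notices (2000).
17. F. W. J. Olver, Asymptotics and Special Functions, Academic Press, 1974.
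18. J. Ramírez, B. Rider, B. Virág, Beta ensembles, stochastic Airy spectrum, and a diffusion, J. Amer. Math. Soc. 24 (2011).
19. A. Regev, Asymptotic values for degrees associated with strips of Young diagrams, Adv. Math. 41 (1981).
20. E. Thoma, A maximum principle for the Coulomb gas: microscopic density bounds, confinement estimates, and high temperature limits, arXiv:2501.02733.
21. L. N. Trefethen, J. A. C. Weideman, The exponentially convergent trapezoidal rule, SIAM Rev. 56 (2014).
22. A. M. Vershik, S. V. Kerov, Asymptotic of the largest and the typical dimensions of irreducible representations of a symmetric group, Funct. Anal. Appl. 19 (1985).
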